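\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Scalar linear-quadratic differential game with Markovian jumps:\\ which Markov chains give a unique positive Riccati solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
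\maketitle

\noindent{\bf Abstract:}
This paper studies open-loop Nash equilibria of a linear-quadratic stochastic differential game (LQ-SDG, for short) modulated by an irreducible finite Markov chain. The state is scalar, the system is homogeneous and stabilizable, and the costs have positive definite weights and no cross terms. The associated coupled algebraic Riccati equations (CAREs, for short) always have a positive solution, and the gains of the positive solutions are exactly the limits of finite-horizon equilibrium gains. We determine all chains for which the positive solution is unique for every choice of the other coefficients. For two players, this happens if and only if the chain is reversible or is a one-way cycle. These are also exactly the chains for which the finite-horizon gains of every two-person game converge to a limit independent of the terminal weights. For three or more players, it happens if and only if the chain is a one-way cycle, is a star, or has rates of the form $\pi_{ij}=c_id_j$. Every other chain carries a game with at least three positive solutions. We end with three examples, one of which has several positive solutions although every regime is stable.

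\section{Introduction}
Open-loop Nash equilibria of linear-quadratic games are usually computed from non-symmetric Riccati equations; see Engwerda \cite{Engwerda} for deterministic systems and Sun and Yong \cite{SunYong} for stochastic ones. When the state has dimension at least two, the algebraic equations may have several stabilizing solutions or none, and finite-horizon equilibria need not converge. Recent convergence results for deterministic games therefore impose conditions on a Hamiltonian-type matrix \cite{SunWuYuan,Salizzoni}. The scalar case is the classical exception. With positive weights, the algebraic equations have one positive solution, and the finite-horizon equilibria converge to the corresponding equilibrium \cite{Engwerda}.

For a single controller, Markovian jumps cause no such difficulty. Under stabilizability and positive definite weights, the CAREs have one positive solution whatever the chain is; see Ji and Chizeck \cite{JiChizeck}, and Li et al. \cite{LiZhouRami} for controlled diffusions. Wu, Li, Xiong and Zhang \cite{WLXZ} treated the two-person LQ-SDG with Markovian jumps in an infinite horizon. They derived non-symmetric CAREs and proved that, under convexity, a stabilizing solution yields a closed-loop representation of an open-loop Nash equilibrium. They assume that a solution exists and do not discuss how many there are.

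In the scalar case, then, uniqueness holds for one player and any chain, and for two players and no chain. We ask for which chains it survives when there are several players and several regimes. To our knowledge this question has not been raised. For the games described in the abstract, our contributions are as follows.
\begin{enumerate}
\item A positive solution exists as soon as the players can jointly stabilize the system (Theorem \ref{thm-exist}). The gains of the positive solutions are the limits of finite-horizon equilibrium gains. If the uncontrolled system is stable, they are the gains of all closed-loop representations (Theorem \ref{thm-rep}).
\item For two players, the positive solution is unique for all coefficients if and only if the chain is reversible or is a one-way cycle. For these chains the finite-horizon gains converge, and the limit does not depend on the non-negative terminal weights (Theorem \ref{thm-two}). With three or more regimes, almost every generator fails the criterion. So does the generator used in the examples of \cite{WLXZ}.
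\item For three or more players, reversibility is no longer sufficient. Uniqueness for all coefficients holds exactly for one-way cycles, stars and chains of product form (Theorem \ref{thm-many}). For instance, a birth-and-death chain with four states guarantees uniqueness for two players but not for three.
\end{enumerate}

The scalar CAREs resemble the steady-state equations of competing species that disperse among patches. Monotone flows and index theory were applied to such models by Hofbauer et al. \cite{HST}, and Chen et al. \cite{CSSW} used a cycle-balance condition, which amounts to reversibility, as a sufficient condition in their study of the global dynamics. We borrow these tools, together with the argument of Jiang \cite{Jiang} that passes from uniqueness to global convergence. Most of our work goes into the converse statements and the case of many players, both of which we reduce to determinants built from the Green matrix of the chain. Classifications of a similar form are known for static routing games \cite{Milchtaich,BFHH}.

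Section \ref{sec-form} formulates the problem. Section \ref{sec-open} relates positive solutions to equilibria, proves existence and gives the determinant criterion. Sections \ref{sec-two} and \ref{sec-many} contain the classifications for two players and for more players, respectively. Section \ref{sec-ex} presents the examples.

\section{Problem formulation}\label{sec-form}
Let $W$ be a one-dimensional Brownian motion and $\alpha$ an independent irreducible Markov chain on $\cS=\{1,\dots,L\}$ with generator $\Pi=(\pi_{ij})$. Let $\mathbb F$ be their augmented filtration and $\LF$ the space of progressively measurable processes $\varphi$ with $\E\int_0^\infty|\varphi|^2dt<\infty$. Real functions on $\cS$ are identified with vectors in $\R^L$. Products and inequalities of such vectors, strict or not, are understood componentwise. We write $e_j$ for the unit vectors and $\one$ for the vector of ones. Paths refer to the directed graph with an edge $i\to j$ whenever $i\ne j$ and $\pi_{ij}>0$.

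The real-valued state is controlled by $N$ players:
\begin{equation}\label{state}
dX=[A(\alpha_t)X+B(\alpha_t)u]dt+[C(\alpha_t)X+D(\alpha_t)u]dW,\qquad X(0)=x,\quad\alpha_0=i.
\end{equation}
Here $u=(u_1^\top,\dots,u_N^\top)^\top$ takes values in $\R^m$, where $u_k\in\R^{m_k}$ is the control of player $k$, and $B=(B_1,\dots,B_N)$, $D=(D_1,\dots,D_N)$ are row vectors. Player $k$ minimizes
\begin{equation}\label{cost}
J_k(x,i;u)=\E\int_0^\infty\big[Q_k(\alpha_t)X^2+\langle R_k(\alpha_t)u_k,u_k\rangle\big]dt .
\end{equation}
A control $u\in\LF$ is \emph{admissible} if $X\in\LF$. A \emph{gain} is a map $\Theta=(\Theta_1^\top,\dots,\Theta_N^\top)^\top:\cS\to\R^m$. It is a \emph{stabilizer} if $u=\Theta(\alpha)X$ gives $X\in\LF$ for all $(x,i)$. The system $[A,C]_\alpha$ is \emph{$L^2$-stable} if $0$ is a stabilizer. Our standing assumption is the following.

\medskip\noindent{\bf (H)} A stabilizer exists, and $Q_k(i)>0$ and $R_k(i)$ is positive definite for all $k$ and $i$.

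\medskip\noindent{\bf Problem (M-GLQ).} Given $(x,i)$, find an \emph{open-loop Nash equilibrium}, that is, an admissible $u^*$ such that, for each $k$, $J_k(x,i;u^*)\le J_k(x,i;u)$ for all admissible $u$ with $u_l=u_l^*$ for $l\neq k$.

\medskip
For $N=2$ this is the homogeneous problem of \cite{WLXZ} with a scalar state and no cross terms. A term of $J_k$ involving only the opponents' controls would not affect the equilibria, and is omitted. As in \cite{WLXZ}, a stabilizer $\Theta$ and a process $\nu\in\LF$ form a \emph{closed-loop representation strategy} if the control $u=\Theta(\alpha)X+\nu$ is an open-loop Nash equilibrium for every $(x,i)$. We write {\bf Problem (M-GLQ)$_T$} for the game on $[0,T]$ in which $\E[M_k(\alpha_T)X(T)^2]$ is added to the cost of player $k$, with terminal weights $M=(M_1,\dots,M_N)\ge0$.

Set
\[
\gamma=2A+C^2,\qquad\beta=(\beta_1,\dots,\beta_N)=B+CD,\qquad\gamma_\Theta=\gamma+2\beta\Theta+(D\Theta)^2 .
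\]
The non-symmetric CAREs of \cite[Section 3.1]{WLXZ}, written for $N$ players, become
\begin{align}
&[\gamma(i)+\beta(i)\Theta(i)]P_k(i)+Q_k(i)+\sum_{j=1}^L\pi_{ij}P_k(j)=0,\label{care1}\\
&R_k(i)\Theta_k(i)+P_k(i)\big[\beta_k(i)^\top+D_k(i)^\top D(i)\Theta(i)\big]=0,\qquad i\in\cS,\quad 1\le k\le N.\label{care2}
\end{align}

\begin{definition}
We call $P=(P_1,\dots,P_N)$ a \emph{positive solution}, with gain $\Theta$, if \eqref{care1}--\eqref{care2} hold and $P_k>0$ for all $k$. The generator $\Pi$ has \emph{property} $(\mathrm U_N)$ if every $N$-person game \eqref{state}--\eqref{cost} that is driven by $\Pi$ and satisfies (H) has exactly one positive solution.
\end{definition}

Since $Q_k>0$, every non-negative solution of \eqref{care1} is positive.

\begin{definition}
The generator $\Pi$ is
\begin{description}
\item[(i)] \emph{reversible} if $\mu_i\pi_{ij}=\mu_j\pi_{ji}$ for all $i,j$ and some vector $\mu>0$;
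\item[(ii)] a \emph{one-way cycle} if, after relabeling, its only edges are $i\to i+1\pmod L$;
\item[(iii)] a \emph{star} if some state is an endpoint of every edge;
\item[(iv)] of \emph{product form} if $\pi_{ij}=c_id_j$ for all $i\ne j$ and some vectors $c,d>0$.
\end{description}
\end{definition}

Stars and generators of product form are reversible. Finally, for $v\in\R^L$ let
\[
H(v)=\diag(v)-\Pi,\qquad\cO=\{v\in\R^L\mid H(v)\varphi>0\text{ for some }\varphi>0\}.
\]
We use the following standard facts on $M$-matrices \cite[Chapter 6]{BP}. The set $\cO$ is open and consists of those $v$ for which all eigenvalues of $H(v)$ have positive real part. For $v\in\cO$, the principal submatrix of $H(v)$ on any set $\cT\subseteq\cS$ has a positive determinant and a non-negative inverse. By the Neumann series, the $(i,j)$ entry of that inverse is positive exactly when some path leads from $i$ to $j$ within $\cT$. In particular, all entries of the \emph{Green matrix}
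\[
G=G(v)=H(v)^{-1}
\]
are positive. Under $u=\Theta(\alpha)X$ we have $\E X(t)^2=x^2(e^{-tH(-\gamma_\Theta)}\one)_i$. Hence $\Theta$ is a stabilizer if and only if $-\gamma_\Theta\in\cO$.

\section{Open-loop solvability for Problem (M-GLQ)}\label{sec-open}
\subsection{Positive solutions and closed-loop representations}
We first eliminate the gain from the CAREs.

\begin{lemma}\label{lem-w}
Fix $i\in\cS$. For $(P_1(i),\dots,P_N(i))=p\in[0,\infty)^N$, the system \eqref{care2} has a unique solution $\Theta(i)=\theta_i(p)$, which is smooth in $p$. The function $w_i(p)=-\beta(i)\theta_i(p)$ is non-decreasing in each $p_k$, and for $p>0$,
\begin{equation}\label{var}
-w_i(p)=\min_{\theta\in\R^m}\Big\{2\beta(i)\theta+(D(i)\theta)^2+\sum_{k=1}^N\frac{\langle R_k(i)\theta_k,\theta_k\rangle}{p_k}\Big\},
\end{equation}
with the minimum attained at $\theta_i(p)$.
\end{lemma}
\begin{proof}
With $\Lambda=\diag(p_1R_1^{-1},\dots,p_NR_N^{-1})$, the system reads $(I+\Lambda D^\top D)\theta=-\Lambda\beta^\top$. Its determinant is $1+D\Lambda D^\top\ge1$. For $p>0$ it is the first-order condition of the strictly convex problem in \eqref{var}, whose value is therefore $\beta\theta_i(p)$. Monotonicity follows from \eqref{var}.
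\end{proof}

For $P\ge0$, let $\Theta[P]$ and $w(P)$ be obtained by evaluating $\theta_i$ and $w_i$ at $(P_1(i),\dots,P_N(i))$ for each $i$. The positive solutions are then the non-negative rest points of the differential Riccati equations
\begin{equation}\label{dre}
\dot P_k=Q_k-H\big(w(P)-\gamma\big)P_k,\qquad P_k(0)=M_k,\qquad1\le k\le N .
\end{equation}
Note that the same matrix $H$ appears for all players. Fix a stabilizer $\Theta^\circ$, and put $v^\circ=-\gamma_{\Theta^\circ}\in\cO$ and $c_0=\max_i\sum_k\langle R_k\Theta^\circ_k,\Theta^\circ_k\rangle(i)$. Taking $\theta=\Theta^\circ(i)$ in \eqref{var} shows that
\begin{equation}\label{bound}
0<P_l\le\kappa P_k\ \text{ for all }k,l\quad\Longrightarrow\quad(w(P)-\gamma)P_l\ge v^\circ P_l-\kappa c_0\one\ \text{ for all }l .
\end{equation}

\begin{lemma}\label{lem-flow}
Under (H), for every $M\ge0$ the solution $\Phi_\tau(M)$ of \eqref{dre} exists for all $\tau\ge0$, is bounded, and is positive for $\tau>0$.
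\end{lemma}
\begin{proof}
At a non-negative point, each vanishing component has a positive derivative. So the solution is positive for $\tau>0$ as long as it exists. Fix such a time $\tau_0$, and choose $\kappa$ with $Q_l\le\kappa Q_k$ and $P_l(\tau_0)\le\kappa P_k(\tau_0)$ for all $k,l$. The vector $\kappa P_k-P_l$ solves a linear system with non-negative off-diagonal coefficients and a non-negative source, so it remains non-negative. By \eqref{bound}, $\dot P_l\le Q_l+\kappa c_0\one-H(v^\circ)P_l$ for $\tau\ge\tau_0$. Since $e^{-\tau H(v^\circ)}$ is non-negative and decays exponentially, the solution is bounded and hence global.
\end{proof}

The next result explains what the positive solutions mean for the game. Part (i) is the verification argument of \cite{WLXZ}. We include it because we allow $N$ players and do not assume that each of them can stabilize the system alone.

\begin{theorem}\label{thm-rep}
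Suppose that (H) holds.
\begin{description}
\item[(i)] If $(P,\Theta)$ solves \eqref{care1}--\eqref{care2} and $\Theta$ is a stabilizer, then $(\Theta,0)$ is a closed-loop representation strategy. The gain of a positive solution is a stabilizer, and distinct positive solutions have distinct gains.
\item[(ii)] Problem (M-GLQ)$_T$ has a unique open-loop Nash equilibrium, namely
\[u(t)=\Theta[\Phi_{T-t}(M)](\alpha_t)X(t).\]
A gain belongs to a positive solution if and only if it equals $\lim_{\tau\to\infty}\Theta[\Phi_\tau(M)]$ for some $M\ge0$.
\item[(iii)] If $[A,C]_\alpha$ is $L^2$-stable and $(\Theta,\nu)$ is a closed-loop representation strategy, then $\Theta$ is the gain of a positive solution.
\end{description}
\end{theorem}
\begin{proof}
(i) Suppose at first only that \eqref{care1} holds and that $\Theta$ is a stabilizer. Let $\mathcal E_k(i)$ denote the left-hand side of \eqref{care2}, and let $X$ be the state under $u=\Theta(\alpha)X$. Let $u_k+\eta$ be an admissible deviation of player $k$, and let $\xi\in\LF$ be the resulting change of the state. By It\^o's rule and \eqref{care1}, the drift of $P_k(\alpha)X\xi$ is
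\[
-Q_kX\xi-\langle R_ku_k,\eta\rangle+X\langle\mathcal E_k,\eta\rangle .
\]
We have $\xi(0)=0$, and $\E|X(T)\xi(T)|\to0$ along some sequence $T\to\infty$. Therefore
\begin{equation}\label{first}
\E\int_0^\infty\big[Q_kX\xi+\langle R_ku_k,\eta\rangle\big]dt=\E\int_0^\infty X\langle\mathcal E_k(\alpha_t),\eta\rangle dt .
\end{equation}
If $\mathcal E_k=0$, the deviation changes $J_k$ by $\E\int_0^\infty[Q_k\xi^2+\langle R_k\eta,\eta\rangle]dt\ge0$. This proves the first assertion.

For a positive solution, \eqref{var} gives $-\gamma_\Theta\ge w(P)-\gamma$. Thus $H(-\gamma_\Theta)P_1\ge Q_1>0$, and $\Theta$ is a stabilizer. Moreover $-\gamma-\beta\Theta\in\cO$ by \eqref{care1}, so $P_k=G(-\gamma-\beta\Theta)Q_k$ is determined by $\Theta$.

(ii) Take $P=\Phi_{T-t}(M)$ and $\Theta=\Theta[P]$. The computation in (i), carried out on $[0,T]$, shows that the stated control is an equilibrium. Conversely, any equilibrium $(X,u)$ satisfies the first-order conditions $R_ku_k+B_k^\top Y_k+D_k^\top Z_k=0$, where
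\[
dY_k=-(AY_k+CZ_k+Q_kX)dt+Z_kdW+d\mathfrak m_k,\qquad Y_k(T)=M_k(\alpha_T)X(T),
\]
and $\mathfrak m_k$ is a square-integrable martingale orthogonal to $W$. Put $\hat u=u-\Theta X$, $\hat Y_k=Y_k-P_kX$ and $\hat Z_k=Z_k-P_k(CX+Du)$. By \eqref{care2} and \eqref{dre},
\begin{gather*}
R_k\hat u_k+P_kD_k^\top D\hat u+B_k^\top\hat Y_k+D_k^\top\hat Z_k=0,\\
d\hat Y_k=-(A\hat Y_k+C\hat Z_k+P_k\beta\hat u)dt+\hat Z_kdW+d\hat{\mathfrak m}_k,\qquad\hat Y_k(T)=0 .
\end{gather*}
As in Lemma \ref{lem-w}, the first line determines $\hat u$ as a bounded linear function of $(\hat Y,\hat Z)$. The second line is then a homogeneous linear backward equation with bounded coefficients and zero terminal value. Hence $\hat Y$, $\hat Z$ and $\hat u$ vanish.

The gain of a positive solution $P$ is the limit obtained from $M=P$. Conversely, let $\Theta[\Phi_\tau(M)]\to\Theta$. By Lemma \ref{lem-flow}, the averages $T^{-1}\int_0^T\Phi_\tau(M)d\tau$ converge to some $P\ge0$ along a sequence $T\to\infty$. For a given gain, \eqref{care2} and the right-hand side of \eqref{dre} are affine in $P$. Averaging them shows that $(P,\Theta)$ solves \eqref{care1}--\eqref{care2}.

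(iii) Choose $\varphi,\psi>0$ with $H(-\gamma)\varphi>0$ and $H(-\gamma_\Theta)\psi>0$. The vector $v=-\gamma-\beta\Theta$ satisfies $v\ge-\frac12(\gamma+\gamma_\Theta)$. By the inequality of arithmetic and geometric means,
\[
\frac{H(v)\sqrt{\varphi\psi}}{\sqrt{\varphi\psi}}\ge\frac{H(-\gamma)\varphi}{2\varphi}+\frac{H(-\gamma_\Theta)\psi}{2\psi}>0 .
\]
So $v\in\cO$, and $P_k=G(v)Q_k>0$ solves \eqref{care1}. By stability, every $\eta\in\LF$ is an admissible deviation. Subtract the first-order condition of the equilibrium at $(0,i)$ from that at $(1,i)$. This removes $\nu$ and shows that the left-hand side of \eqref{first} vanishes for the initial value $(1,i)$. Taking $\eta=\mathcal E_k(\alpha)X$ gives $\mathcal E_k(i)=0$, which is \eqref{care2}.
\end{proof}

\subsection{Existence and a criterion for uniqueness}
Write $G(v)Q=(G(v)Q_1,\dots,G(v)Q_N)$ and define
\[
F:\cO\to\R^L,\qquad F(v)=v+\gamma-w(G(v)Q).
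\]
The map $v\mapsto G(v)Q$ is a bijection from the zeros of $F$ onto the positive solutions, with inverse $P\mapsto w(P)-\gamma$. Since $\partial G/\partial v_j=-Ge_je_j^\top G$, we have
\begin{equation}\label{jac}
F'(v)=I+K,\qquad K_{ij}=\sum_{k=1}^N\frac{\partial w_i}{\partial p_k}\,G_{ij}\,(GQ_k)_j .
\end{equation}

\begin{theorem}\label{thm-exist}
Under (H), the zeros of $F$ form a compact subset of $\cO$, and the Brouwer degree of $F$ at $0$ is one. In particular, a positive solution exists and Problem (M-GLQ) is open-loop solvable.
\end{theorem}
\begin{proof}
Let $F_s(v)=(1-s)F(v)+s(v-v^\circ)$ for $s\in[0,1]$, and choose $\kappa$ with $Q_l\le\kappa Q_k$ for all $k,l$. Suppose that $F_s(v)=0$, and put $P=G(v)Q$. Then $0<P_l\le\kappa P_k$ and $v=(1-s)(w(P)-\gamma)+sv^\circ$. By \eqref{bound}, $H(v^\circ)P_l\le Q_l+\kappa c_0\one$. Thus $P$, and hence $v$, is bounded uniformly in $s$.

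Any limit of such pairs $(v,P)$ satisfies $H(v)P_1=Q_1$ and $P_1\ge0$. This forces $P_1>0$ and $v\in\cO$. So the zeros of the homotopy stay in a compact subset of $\cO$, and $F$ has the same degree as $v\mapsto v-v^\circ$.
\end{proof}

For $v\in\cO$, a non-empty set $\cT\subseteq\cS$ and a family $q=(q^i)_{i\in\cT}$ of non-negative vectors in $\R^L$, let
\begin{equation}\label{Delta}
\Delta(v,\cT,q)=\det\big[G_{ij}\,(Gq^i)_j\big]_{i,j\in\cT}.
\end{equation}
These determinants depend on the generator but not on the coefficients of the game.

\begin{proposition}\label{prop-crit}\leavevmode
\begin{description}
\item[(i)] Suppose that $\det[G_{ij}G_{j\sigma(i)}]_{i,j\in\cT}\ge0$ for all $v\in\cO$, all $\cT$ and all maps $\sigma:\cT\to\cS$. Then $\Pi$ has property $(\mathrm U_N)$ for every $N$.
\item[(ii)] Suppose that $\Delta(v,\cT,q)<0$ for a family $q$ with at most $N$ distinct members. Then some $N$-person game driven by $\Pi$ satisfies (H) and has at least three positive solutions. One can take $m_k=1$, $R_k=1$, $B_k>0$ and $C=D=0$.
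\end{description}
\end{proposition}
\begin{proof}
(i) By \eqref{jac} and Lemma \ref{lem-w}, row $i$ of $K$ is a non-negative combination of the rows $(G_{ij}G_{jl})_{j\in\cS}$, $l\in\cS$. By multilinearity, all principal minors of $K$ are non-negative, so $\det(I+K)\ge1$. Every zero of $F$ therefore has index one. By Theorem \ref{thm-exist}, there is exactly one zero.

(ii) With $m_k=1$, $R_k=1$ and $C=D=0$, we have $w_i(p)=\sum_kB_k(i)^2p_k$. Choose vectors $Q_k\ge0$ and indices $k(i)$ such that $q^i=Q_{k(i)}$ for $i\in\cT$. Let $B_k(i)^2=\lambda$ if $i\in\cT$ and $k=k(i)$, and let $B_k(i)=0$ otherwise. Then $\det(I+K)$ is a polynomial in $\lambda$ with leading coefficient $\Delta(v,\cT,q)$, so it is negative for large $\lambda$. It stays negative after a small perturbation that makes all $Q_k(i)$ and $B_k(i)$ positive. Now (H) holds for every $A$.

The map $\tilde F=F-\gamma$ does not depend on $A$. It sends a neighborhood of $v$ on which $\det\tilde F'<0$ onto an open set. By Sard's theorem, this set contains a regular value $y$ of $\tilde F$, as close to $\tilde F(v)$ as we wish. Take $A=-y/2$. Then all zeros of $F$ are non-degenerate, one of them has index $-1$, and the indices sum to one. Hence there are at least three zeros.
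\end{proof}

\begin{remark}
For $N=1$, the matrix $K$ is obtained from $G$ by scaling rows and columns by non-negative numbers, and $G$ has positive principal minors. This recovers the known fact that every generator has property $(\mathrm U_1)$.
\end{remark}

\section{Two-person Nash differential game}\label{sec-two}
\begin{theorem}\label{thm-two}
For an irreducible generator $\Pi$, the following are equivalent.
\begin{description}
\item[(i)] $\Pi$ is reversible or is a one-way cycle.
\item[(ii)] In every two-person game \eqref{state}--\eqref{cost} driven by $\Pi$ and satisfying (H), the finite-horizon gains $\Theta[\Phi_\tau(M)]$ converge as $\tau\to\infty$ to a limit that is the same for all $M\ge0$.
\item[(iii)] $\Pi$ has property $(\mathrm U_2)$.
\end{description}
If (i) fails, some such game has at least three positive solutions, and hence at least three closed-loop representation strategies with distinct gains.
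\end{theorem}

Theorem \ref{thm-rep} shows that (ii) implies (iii). The remaining assertions follow from Propositions \ref{prop-suff} and \ref{prop-nec} below, the latter combined with Proposition \ref{prop-crit}(ii).

\subsection{Reversible chains and one-way cycles}
\begin{proposition}\label{prop-suff}
Let $N=2$, let (H) hold, and let $\Pi$ be reversible or a one-way cycle. Then there is a positive solution $P^*$ such that $\Phi_\tau(M)\to P^*$ for all $M\ge0$.
\end{proposition}
\begin{proof}
Write $P\preceq\tilde P$ if $P_1\le\tilde P_1$ and $P_2\ge\tilde P_2$.

\emph{Step 1: ordered positive solutions coincide.} A positive solution satisfies $HP_1=Q_1$ and $HP_2=Q_2$ with the same matrix $H$. If $\Pi$ is reversible, then $\diag(\mu)H$ is symmetric, and so
\begin{equation}\label{recip}
\sum_{i}\mu_iQ_2(i)P_1(i)=\sum_i\mu_iQ_1(i)P_2(i).
\end{equation}
If $\Pi$ is a one-way cycle, then $H_{ii}P_k(i)=Q_k(i)+\pi_{i,i+1}P_k(i+1)$. Dividing by $P_k(i+1)$ and multiplying over $i$ gives
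\begin{equation}\label{prod}
\prod_i\Big(\pi_{i,i+1}+\frac{Q_1(i)}{P_1(i+1)}\Big)=\prod_i\Big(\pi_{i,i+1}+\frac{Q_2(i)}{P_2(i+1)}\Big),
\end{equation}
since both sides equal $\prod_iH_{ii}$. Each of \eqref{recip} and \eqref{prod} equates a function of $P_1$ with a function of $P_2$, and the two functions are strictly monotone in every component, in the same direction. Thus two positive solutions with $P\preceq\tilde P$ are equal.

\emph{Step 2: convergence.} We follow the argument of \cite{Jiang}. In the variables $(P_1,-P_2)$, the Jacobian of \eqref{dre} has non-negative off-diagonal entries on the convex set $\{P>0\}$, by Lemma \ref{lem-w}. By Kamke's comparison theorem \cite[Chapter 3]{Smith}, $\Phi_\tau$ preserves $\preceq$ on this set.

Let $P^*$ be a positive solution, and let $\cK$ be the union of $\{P^*\}$ and the $\omega$-limit set of $M$. By Lemma \ref{lem-flow}, $\cK$ is compact and $\Phi_\tau(\cK)=\cK$, so $\cK\subset\{P>0\}$. Let $M^+>0$ be the least upper bound of $\cK$ for $\preceq$. Then $\Phi_\tau(M^+)$ is an upper bound of $\Phi_\tau(\cK)=\cK$, whence $\Phi_\tau(M^+)\succeq M^+$ for every $\tau$. The orbit of $M^+$ is therefore monotone. Being bounded, it converges to a positive solution $P^+$ that lies above $\cK$. In the same way we obtain a positive solution $P^-$ below $\cK$. Step 1 gives $P^-=P^+$, so $\cK=\{P^*\}$.
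\end{proof}

\subsection{All other chains}
\begin{proposition}\label{prop-nec}
Suppose that $\Delta(v,\cT,q)\ge0$ whenever $q$ has at most two distinct members. Then $\Pi$ is reversible or is a one-way cycle.
\end{proposition}
\begin{proof}
Fix $v\in\cO$. For distinct states $a,b,c$, put
\[
\chi(a,b,c)=G_{ab}G_{bc}G_{ca}-G_{ac}G_{cb}G_{ba}.
\]
This quantity is invariant under cyclic permutations and changes sign under transpositions. Write $a|b|c$ if every path from $a$ to $c$ visits $b$. Stopping a path at its first visit to $c$ shows that
\begin{equation}\label{avoid}
a|b|c\quad\Longrightarrow\quad\text{some path from $a$ to $b$ avoids $c$.}
\end{equation}
The number $G_{ac}-G_{ab}G_{bc}/G_{bb}$ is the $(a,c)$ entry of the inverse of the principal submatrix of $H(v)$ on $\cS\setminus\{b\}$. Hence
\begin{equation}\label{sep}
G_{ac}G_{bb}-G_{ab}G_{bc}\ge0,\quad\text{with equality if and only if }a|b|c .
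\end{equation}
Call $(a,b,c)$ \emph{rigid} if $a|b|c$, $b|c|a$ and $c|a|b$.

\emph{Step 1: two rules.} Take $\cT=\{a,b,c\}$, $q^a=q^c=e_b$ and $q^b=e_c$. Then
\[
0\le\Delta=\det\begin{pmatrix}G_{aa}G_{ab}&G_{ab}G_{bb}&G_{ac}G_{cb}\\G_{ba}G_{ac}&G_{bb}G_{bc}&G_{bc}G_{cc}\\G_{ca}G_{ab}&G_{cb}G_{bb}&G_{cc}G_{cb}\end{pmatrix}
=G_{bb}\,(G_{ab}G_{cc}-G_{ac}G_{cb})\,\chi(a,b,c).
\]
To obtain the last equality, subtract $G_{bb}/G_{cc}$ times the third column from the second. By \eqref{sep}, $\chi(a,b,c)<0$ implies $a|c|b$. Applying this to the three odd permutations of a triple gives the first rule.
\begin{description}
\item[(R1)] If $\chi(a,b,c)>0$, then $(a,b,c)$ is rigid.
\end{description}
If $a|b|c$, then \eqref{sep} yields $\chi(a,b,c)=G_{ab}G_{bc}(G_{ca}G_{bb}-G_{cb}G_{ba})/G_{bb}$. Together with \eqref{sep} and (R1), this gives the second rule.
\begin{description}
\item[(R2)] If $a|b|c$ holds and $c|b|a$ fails, then $(a,b,c)$ is rigid.
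\end{description}

\emph{Step 2: the case without rigid triples.} By (R1), $\chi$ vanishes identically. Then $\mu_a=G_{1a}/G_{a1}$ satisfies $\mu_aG_{ab}=\mu_bG_{ba}$ for all $a,b$. So $\diag(\mu)G$ is symmetric, and hence so is $\diag(\mu)H(v)$. Thus $\Pi$ is reversible.

\emph{Step 3: the case with a rigid triple $(a,b,c)$.} Let $a\to j$ be an edge with $j\ne b$. From $a|b|c$ we get $j\ne c$ and $j|b|c$. By $c|a|b$ and \eqref{avoid}, some path from $c$ to $a$ avoids $b$, and it can be continued to $j$. So $c|b|j$ fails, and $(j,b,c)$ is rigid by (R2).

We claim that $a|j|b$. Suppose instead that some path from $a$ to $b$ avoids $j$. Then $c|j|b$ forces $c|j|a$. By $b|c|j$ and \eqref{avoid}, some path from $b$ to $c$ avoids $j$, so $a|j|c$ fails. By (R2), $(c,j,a)$ is rigid. In particular $a|c|j$, which contradicts the existence of the edge $a\to j$.

It follows that every out-neighbor of $a$ lies on a fixed shortest path from $a$ to $b$. Such a path contains only one out-neighbor of $a$. Hence $a$ has exactly one out-neighbor, and this state is again the first entry of a rigid triple, namely $(b,c,a)$ or $(j,b,c)$. By induction and irreducibility, every state has exactly one out-neighbor. Thus $\Pi$ is a one-way cycle.
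\end{proof}

\section{Multi-person Nash differential game}\label{sec-many}
The order used in Proposition \ref{prop-suff} has no counterpart for three players, and the answer changes.

\begin{theorem}\label{thm-many}
Let $N\ge3$. An irreducible generator has property $(\mathrm U_N)$ if and only if it is a one-way cycle, is a star, or is of product form. For every other irreducible generator, some $N$-person game satisfying (H) has at least three positive solutions.
\end{theorem}

The theorem follows from Proposition \ref{prop-crit} and the next two propositions.

\subsection{One-way cycles, stars and chains of product form}
\begin{proposition}
One-way cycles, stars and generators of product form satisfy the hypothesis of Proposition \ref{prop-crit}(i).
\end{proposition}
\begin{proof}
Fix $v\in\cO$, $\cT$ and $\sigma$, and write $H=H(v)$.

\emph{One-way cycles.} Let $t_l=\pi_{l,l+1}/H_{ll}$ and $\rho=\prod_lt_l$. Then $0<\rho<1$, because $\det H=(1-\rho)\prod_lH_{ll}$. The Neumann series gives
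\[
G_{ij}=\frac{t_it_{i+1}\cdots t_{j-1}}{(1-\rho)H_{jj}},
\]
where the product runs along the cycle and is empty for $j=i$. Consequently $G_{ij}G_{j\sigma(i)}=G_{i\sigma(i)}V_{ij}G_{jj}$, where $V_{ij}=1$ if $j$ lies on the closed arc from $i$ to $\sigma(i)$, and $V_{ij}=\rho$ otherwise. It suffices to prove that $\det V\ge0$.

Give $\cT$ its cyclic order, and let $r=|\cT|$. Let $\mathcal V$ be the convex set of $r\times r$ matrices whose rows are positive and strictly decreasing when read cyclically from the diagonal. Both $V$ and $I$ lie in the closure of $\mathcal V$. So it is enough to show that every $\tilde V\in\mathcal V$ is non-singular.

Let $\tilde Vz=0$, where we may assume $\sum_jz_j\ge0$. As in the classical cycle lemma, there is an index $i$ from which all cyclic partial sums $s_1,\dots,s_r$ of $z$ are non-negative: start just after a minimum of the ordinary partial sums. Let $y_1>\dots>y_r>y_{r+1}=0$, where $y_1,\dots,y_r$ are the entries of row $i$ read from the diagonal. Summation by parts gives $\sum_l(y_l-y_{l+1})s_l=0$. Hence all $s_l$ vanish, and $z=0$.

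\emph{Stars and product form.} In both cases there are vectors $f,g>0$ and $\delta\ge0$ such that
\begin{equation}\label{rankone}
G_{ij}=f_ig_j(1+\delta_j1_{\{i=j\}}).
\end{equation}
Indeed, for a star with center $1$, block inversion gives
\[
G=\diag(0,H_{22}^{-1},\dots,H_{LL}^{-1})+G_{11}\Big(1,\frac{\pi_{21}}{H_{22}},\dots,\frac{\pi_{L1}}{H_{LL}}\Big)^{\!\top}\Big(1,\frac{\pi_{12}}{H_{22}},\dots,\frac{\pi_{1L}}{H_{LL}}\Big).
\]
For product form, $H=\diag(h)-cd^\top$ with $h_i=H_{ii}+c_id_i>0$, and
\[
G=\diag(1/h)+\frac{\prod_ih_i}{\det H}\,(c/h)(d/h)^\top .
\]
By \eqref{rankone},
\[
G_{ij}G_{j\sigma(i)}=f_ig_{\sigma(i)}\,(1+E_{ij}\delta_j)\,f_jg_j,\qquad E_{ij}=1_{\{j=i\}}+1_{\{j=\sigma(i)\}}+\delta_i1_{\{j=i=\sigma(i)\}}.
\]
It remains to show that $\det(\one\one^\top+E\diag(\delta))\ge0$, with all indices restricted to $\cT$. By continuity, we may assume $\delta>0$ and replace $E$ by $E_\varepsilon=E+\varepsilon I$ with $\varepsilon>0$. This matrix is strictly diagonally dominant with a positive diagonal, so $\det E_\varepsilon>0$. The equation $E_\varepsilon z=\one$ reads
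\[
z_i=\frac{1-z_{\sigma(i)}}{1+\varepsilon}\quad\text{if }\sigma(i)\in\cT\setminus\{i\},\qquad z_i=\frac1{E_{ii}+\varepsilon}\quad\text{otherwise}.
\]
The right-hand sides define a contraction of $[0,1]^{\cT}$ into itself, so $z\ge0$. Therefore
\[
\det\big(\one\one^\top+E_\varepsilon\diag(\delta)\big)=\det E_\varepsilon\cdot\Big(1+\sum_{j\in\cT}\frac{z_j}{\delta_j}\Big)\prod_{j\in\cT}\delta_j>0.\qedhere
\]
\end{proof}

\subsection{All other chains}
\begin{proposition}
Suppose that $\Delta(v,\cT,q)\ge0$ whenever $q$ has at most three distinct members. Then $\Pi$ is a one-way cycle, is a star, or is of product form.
\end{proposition}
\begin{proof}
By Proposition \ref{prop-nec}, we may assume that $\Pi$ is reversible. Conjugation by $\diag(\sqrt\mu)$ turns $H(v)$ into a symmetric matrix with off-diagonal entries $-a_{ij}$, where $a_{ij}=\sqrt{\mu_i/\mu_j}\,\pi_{ij}$. In \eqref{Delta}, this only multiplies the rows by positive numbers and applies one positive diagonal matrix to all the $q^i$. So the hypothesis also holds for the symmetrized Green matrix.

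Let $\Gamma$ be the connected undirected graph whose edges are the pairs with $a_{ij}>0$. It suffices to prove that $\Gamma$ is a star, or that $a_{ij}=d_id_j$ for all $i\neq j$ and some $d>0$. For $L\le3$ this is automatic, since on a triangle we can take $d_i^2=a_{ij}a_{il}/a_{jl}$. Let $L\ge4$.

\emph{Step 1: an identity on four states.} Take any four states and label them $\cT=\{1,2,3,4\}$. Let $g$ be the inverse of any positive definite $4\times4$ matrix with off-diagonal entries $-a_{ij}$, and denote the diagonal of that matrix by $h$. Choose $v$ with $H_{ii}=h_i$ on $\cT$, and let $v_j\to\infty$ for $j\notin\cT$. By the Schur complement formula, $v\in\cO$ eventually, and the block of the symmetrized Green matrix on $\cT$ tends to $g$. Thus the hypothesis holds with $g$ in place of $G$.

Introduce the rows $r_{ij}=r_{ji}=(g_{il}g_{jl})_{l\in\cT}$, and take $q^1=q^3=e_2+e_4$. The two choices $(q^2,q^4)=(e_3,e_1)$ and $(q^2,q^4)=(e_1,e_3)$ give
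\begin{align*}
0&\le\det(r_{12}+r_{14},\,r_{23},\,r_{23}+r_{34},\,r_{14})=\det(r_{12},r_{23},r_{34},r_{14}),\\
0&\le\det(r_{12}+r_{14},\,r_{12},\,r_{23}+r_{34},\,r_{34})=-\det(r_{12},r_{23},r_{34},r_{14}).
\end{align*}
Hence, for every labeling of the four states and every such $h$,
\begin{equation}\label{four}
\det(r_{12},r_{23},r_{34},r_{14})=0 .
\end{equation}

\emph{Step 2: $\Gamma$ has no induced path or cycle on four vertices.} Suppose that $a_{12},a_{23},a_{34}>0$ and $a_{13}=a_{24}=0$. Fix $h_2=h_3>a_{23}$, and let $h_1=h_4=1/\varepsilon$ with $\varepsilon\downarrow0$. Then $g_{22},g_{33}\to y$ and $g_{23}\to z$, where $y>z>0$. Up to errors $O(\varepsilon^2)$,
\[
g_{11}=g_{44}=\varepsilon,\quad g_{14}=0,\quad(g_{12},g_{13})=\varepsilon a_{12}(y,z),\quad(g_{24},g_{34})=\varepsilon a_{34}(z,y).
\]
Divide the rows $r_{12},r_{13}$ by $\varepsilon a_{12}$, the rows $r_{34},r_{24}$ by $\varepsilon a_{34}$, and then the first and last columns by $\varepsilon$. The resulting matrix tends to
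\[
\begin{pmatrix}y&y^2&z^2&0\\z&yz&yz&0\\0&z^2&y^2&y\\0&yz&yz&z\end{pmatrix},
\]
whose determinant has absolute value $z^2(y^2-z^2)^2\ne0$. This contradicts \eqref{four} for the ordering $1,2,4,3$.

\emph{Step 3: a vertex adjacent to the other three.} Suppose that $a_{12},a_{13},a_{14}>0$, and take $h=(1,1/\varepsilon,1/\varepsilon,1/\varepsilon)$. For distinct $i,j\in\{2,3,4\}$, put $b_{ij}=a_{ij}+a_{1i}a_{1j}$. Then
\[
g_{11}=1+O(\varepsilon),\quad g_{1j}=\varepsilon a_{1j}+O(\varepsilon^2),\quad g_{jj}=\varepsilon+O(\varepsilon^2),\quad g_{ij}=\varepsilon^2b_{ij}+O(\varepsilon^3).
\]
Divide the rows in \eqref{four} by $\varepsilon,\varepsilon^2,\varepsilon^2,\varepsilon$, and then the last three columns by $\varepsilon$. In the limit,
\[
0=\det\begin{pmatrix}a_{12}&a_{12}&0&0\\a_{12}a_{13}&b_{23}&b_{23}&0\\a_{13}a_{14}&0&b_{34}&b_{34}\\a_{14}&0&0&a_{14}\end{pmatrix}=a_{12}a_{13}a_{14}\,(a_{14}a_{23}-a_{12}a_{34}).
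\]
Permuting $2,3,4$, we obtain
\begin{equation}\label{tetrad}
a_{12}a_{34}=a_{13}a_{24}=a_{14}a_{23}.
\end{equation}
So $a_{23},a_{24},a_{34}$ are all zero or all positive. Together with Step 2, this shows that every connected induced subgraph on four vertices is either a star or a complete graph satisfying \eqref{tetrad}.

\emph{Step 4: conclusion.} If $\Gamma$ has no triangle, then by Step 3 it contains no path on four vertices. It is thus a tree of diameter at most two, that is, a star.

Otherwise, take a maximal clique containing a triangle. By Step 3, an outside vertex adjacent to one vertex of the clique would be adjacent to all of them. Since $\Gamma$ is connected, it is complete. By \eqref{tetrad}, the number $d_i=(a_{ij}a_{il}/a_{jl})^{1/2}$ does not depend on the choice of distinct $j,l\ne i$. Computing $d_i$ and $d_j$ with the same third state gives $d_id_j=a_{ij}$.
\end{proof}

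Theorems \ref{thm-rep}, \ref{thm-two} and \ref{thm-many} have the following consequence.

\begin{corollary}\label{cor}
Let (H) hold and let $[A,C]_\alpha$ be $L^2$-stable. Suppose that $\Pi$ is a one-way cycle, a star or of product form, or that $N=2$ and $\Pi$ is reversible. Then Problem (M-GLQ) has a closed-loop representation strategy, and all such strategies have the same gain.
\end{corollary}

\begin{remark}
The games constructed in Proposition \ref{prop-crit}(ii) need not have a stable $[A,C]_\alpha$, so we do not claim a converse to Corollary \ref{cor}. Example \ref{ex-stable} shows that it does need some hypothesis on the chain. We also make no claim about equilibria without a closed-loop representation, or about convergence of \eqref{dre} when $N\ge3$.
\end{remark}

\section{Examples}\label{sec-ex}
The generator used in \cite[Section 5]{WLXZ} has all off-diagonal rates positive, with $\pi_{12}\pi_{23}\pi_{31}=0.018$ and $\pi_{13}\pi_{32}\pi_{21}=0.008$. It is neither reversible nor a one-way cycle, so it fails $(\mathrm U_2)$. We now give three concrete games. In all of them $N=2$, $m_k=1$ and $C=D=0$.

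The first example has the smallest number of regimes for which $(\mathrm U_2)$ can fail, and can be checked by hand.

\begin{example}
Let $L=3$, $\pi_{12}=\pi_{13}=\pi_{21}=\pi_{32}=1$ and $\pi_{23}=\pi_{31}=0$. Take $R_k=1$ and
\begin{gather*}
2A=(26.75,\,52,\,313),\qquad B_1^2=(0.3,\,0.05,\,8),\qquad B_2^2=(0.05,\,1.25,\,0.5),\\
Q_1=(1,25,4),\qquad Q_2=(1,1,40).
\end{gather*}
The CAREs have the two exact solutions
\[
P_1=(65,30,34),\ \ P_2=(125,42,82)\qquad\text{and}\qquad P_1=(90,230,39),\ \ P_2=(15,32,12).
\]
The corresponding diagonals of $H(w(P)-\gamma)$ are $(1,3,1)$ and $(3,\frac12,6)$. Here $\Theta_k=-B_kP_k$. In the second equilibrium, player 1 uses a stronger feedback in every regime, and player 2 a weaker one.
\end{example}

The next example shows that multiplicity can occur without any instability.

\begin{example}\label{ex-stable}
Let $L=6$, with the edges
\[
1\to2\to3,\qquad4\to5\to6,\qquad i\to4\ \ (i\le3),\qquad i\to1\ \ (i\ge4),
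\]
all of rate $\varepsilon$. Take $v_i=1+\pi_{ii}$. For small $\varepsilon$, $G_{ij}$ is the sum of $\varepsilon^{\ell}$ over all paths from $i$ to $j$, where $\ell$ is the length of the path. Let $Q_1=e_6$, $Q_2=e_3$ and $R_k=1$. Put $B_1(i)^2=3/(4G_{i6})$ for $i\le3$ and $B_2(i)^2=3/(4G_{i3})$ for $i\ge4$, and let the other $B_k(i)$ vanish. Then $F(v)=0$ for $2A(i)=\frac34-v_i=-\frac14+O(\varepsilon)$.

For $i\le3$, the only shortest path from $i$ to $6$ is $i,4,5,6$. Hence $G_{ij}G_{j6}/G_{i6}$ tends to $1$ for $j$ on this path and to $0$ otherwise. The case $i\ge4$ is symmetric. As $\varepsilon\downarrow0$,
\[
K\to\frac34\begin{pmatrix}I_3&\one\one^\top\\\one\one^\top&I_3\end{pmatrix},\qquad\det(I+K)\to4\cdot\Big(-\frac12\Big)\cdot\Big(\frac74\Big)^4<0 .
\]
Fix a small $\varepsilon$. The perturbations in the proof of Proposition \ref{prop-crit}(ii) can be made arbitrarily small. They give a game that satisfies (H), has $A(i)<0$ in every regime, and has at least three closed-loop representation strategies with distinct gains. By Corollary \ref{cor}, the game frozen in any one regime has only one such gain.
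\end{example}

The last example shows that stability cannot be omitted from Theorem \ref{thm-rep}(iii) or Corollary \ref{cor}.

\begin{example}
Let $L=2$, $\pi_{12}=\pi_{21}=1$, $A=9/2$, $B_1=(1,3)$, $B_2=(3,1)$ and $Q_k=R_k=1$. Besides their unique positive solution, the CAREs have the solution $P_1=(-2,1)$, $P_2=(1,-2)$. Its closed-loop drift coefficient is $-5/2$ in both regimes, so it gives a closed-loop representation strategy by Theorem \ref{thm-rep}(i). In each regime, one of the players pushes the state away from zero. By Theorem \ref{thm-rep}(ii), this gain is not a limit of finite-horizon equilibrium gains for any non-negative terminal weights.
\end{example}

\end{document}
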